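# Stackelberg–Nash values of uniformly mixing Markov chain games with time-dependent strategies: characterization and uncomputability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a leader and several followers who control independent finite Markov chains. Each player observes only their own chain and may use a time-dependent strategy. Costs are long-run averages, and the followers must have vanishing average regret. For rational data satisfying a Doeblin condition, we determine exactly which pairs of numbers occur as the optimistic and pessimistic Stackelberg–Nash values. They are the pairs α ≤ β in which α is the supremum, and β the infimum, of a computable sequence of rationals. Consequently, no algorithm approximates either value. This holds for one follower, a one-state leader and a single fixed chain with strictly positive transition probabilities. On the positive side, both values are limits of computable Lagrangian problems, and an exact optimistic equilibrium can be computed stage by stage, although its cost cannot. With one follower, the two values coincide and can be approximated for almost every cost table of the follower.

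**Keywords:** Stackelberg games, Markov chains, Lagrange principle, undecidability, computably enumerable reals.

## 1. Introduction

Trejo, Clempner and Poznyak (2015) ask how to compute a Stackelberg–Nash equilibrium when each player controls an ergodic Markov chain and the players interact only through average costs. They introduce time-dependent strategies and then keep only the stationary ones. They attach a Lagrange multiplier to the followers' equilibrium condition and apply the extraproximal method to a regularized Lagrangian.

For finding a Nash equilibrium, stationarity is a natural restriction, since stationary opponents admit a stationary best response (Altman *et al.*, 2008; Etesami, 2026). A leader, however, commits first and may gain by committing to a schedule. With rational data, the stationary problem is semialgebraic, so its value is algebraic and computable. We ask what the leader can achieve without the restriction, and whether that can be computed.

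Earlier work suggests that mixing should make the problem approximable. Approximating the long-run value of a blind Markov decision process is undecidable in general (Madani *et al.*, 2003). Under ergodicity or a Doeblin condition it becomes decidable, even for zero-sum hidden stochastic games with public signals, although exact threshold questions remain undecidable (Chatterjee *et al.*, 2024; 2026). Hardness results for commitment were given by Conitzer and Sandholm (2006) and Letchford *et al.* (2012). Ummels and Wojtczak (2011) proved undecidability for Nash equilibria with exact payoff constraints, using many players and no mixing assumption.

We show that mixing does not make commitment approximable. Our results assume private independent chains, time-dependent strategies and a Doeblin condition.

1. For rational data, the pairs of optimistic and pessimistic values are exactly the pairs α ≤ β with α left computably enumerable and β right computably enumerable (Theorem 2, the main result). For either value, distinguishing 0 from 1 is undecidable, even with one follower and fixed, strictly positive transitions.
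2. For any number of followers, both values are limits of Lagrangian problems as the multiplier grows. For rational data this yields an algorithm for an exact optimistic equilibrium (Theorem 1). There is no computable bound on the multiplier needed to approximate the value.
3. With one follower, a small random regularization produces a game whose values can be approximated at an explicit rate (Theorem 3). The hard one-follower instances are therefore exceptional.

The obstruction arises because mixing makes the influence of the distant future small without making it zero. An optimizing follower reacts to the sign of this influence, and can thereby verify a computation written in the leader's schedule.

Several ingredients are borrowed. Encoding stacks by real numbers follows Moore (1990) and Koiran *et al.* (1994). Recursive calls that force a computation from every starting point are due to Hooper (1966); see also Blondel *et al.* (2001), Kari and Ollinger (2008) and Jeandel (2012). We prove the version with a real parameter that we need, undoing computations as Bennett (1973) does. The regularization is that of Molodtsov (1976), and generic equality of the two values is known for static games (von Stengel and Zamir, 2010). The form of our main theorem is modeled on the characterization of entropies by Hochman and Meyerovitch (2010). Gayral and Hoyrup (2026) give related semicomputability bounds in ergodic optimization.

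Section 2 describes the model, and Section 3 establishes the Lagrange principle. Section 4 builds a follower who evaluates a prescribed test. Section 5 proves the main theorem and treats regularization. Examples and concluding comments occupy Sections 6 and 7.

## 2. Controllable Markov chains

The players are $l=0,\dots,N$, where $N\ge1$ and player 0 is the leader. Player $l$ has finite sets of states and actions, an initial law $\mu^l$ and transition probabilities $\pi^l(j|i,k)$. We assume the *Doeblin condition*: there are $\theta\in[0,1)$ and probability vectors $\nu^l$ such that

$$\pi^l(j|i,k)\ge(1-\theta)\,\nu^l(j)\qquad\text{for all }l,i,j,k. \tag{1}$$

It holds whenever all transition probabilities are positive, as in the airline example of Trejo *et al.* (2015).

A *strategy* $d^l=(d^l_n(k|i))_{n\ge0}$ gives the probability of action $k$ in state $i$ at time $n$. Players randomize independently. Let $c^l_n$ be the law of the state–action pair of player $l$ at time $n$. Given a cost table $W^l$, the expected cost over $T$ stages is

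$$J^l_T(d)=\sum_{n<T}\ \sum_{i_0,k_0,\dots,i_N,k_N}W^l(i_0,k_0;\dots;i_N,k_N)\prod_{m=0}^N c^m_n(i_m,k_m).$$

Letting players use their own histories changes nothing. Taking $d^l_n(\cdot|i)$ to be the conditional law of the action given the current state reproduces the sequence $(c^l_n)$, by induction on $n$.

A game is *rational* if all its data are rational. A real number is *left-c.e.* (computably enumerable) if it is the supremum of a computable sequence of rationals, and *right-c.e.* if it is the infimum of one. An *index* of the number is a program for the sequence.

## 3. Formulation of the problem

### 3.1. Stackelberg–Nash values

Write $x=d^0$ and $w=(d^1,\dots,d^N)$. The followers' total regret, a gap function in the sense of Nikaido and Isoda (1955), is

$$R_T(x,w)=\sum_{l=1}^N\Big[J^l_T(d)-\min_{\tilde d^l}J^l_T(\tilde d^l,d^{-l})\Big]\ge0 .$$

**Definition 1.** The set $E(x)$ of *equilibrium responses* to $x$ consists of all $w$ with $R_T(x,w)=o(T)$. Put $J(x,w)=\limsup_T J^0_T(x,w)/T$. The *optimistic* and *pessimistic values* are

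$$V^-=\inf_x\inf_{w\in E(x)}J(x,w),\qquad V^+=\inf_x\sup_{w\in E(x)}J(x,w).$$

### 3.2. Lagrange principle

The values commute with increasing affine changes of $W^0$, so in this subsection we take $0\le W^0\le1$. Let $\Delta$ bound $\max W^l-\min W^l$ for all $l$. For $\lambda\ge0$ put

$$\kappa=\frac{(N+1)\Delta}{1-\theta},\qquad K(\lambda)=\kappa(1+2N\lambda),$$

$$L^-_T(\lambda)=\min_x\min_w\,(J^0_T+\lambda R_T),\qquad L^+_T(\lambda)=\min_x\max_w\,(J^0_T-\lambda R_T).$$

These are finite-dimensional problems with explicit Lipschitz objectives. Grid search solves them to any precision.

The sequences $(c^l_n)_{n<T}$ available to a player form a polytope, and costs are affine in each player's sequence. By Nash's theorem, every $x$ has a response with $R_T=0$. Hence

$$0\le L^-_T(\lambda)\le L^+_T(\lambda)\le T. \tag{2}$$

**Lemma 1.** *Let $d'$ be the profile $d$ with its first $T$ stages deleted, played from the initial laws $\mu^l$. Then*

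$$|J^l_{T+T'}(d)-J^l_T(d)-J^l_{T'}(d')|\le\kappa,\qquad |R_{T+T'}(d)-R_T(d)-R_{T'}(d')|\le2N\kappa .$$

*Proof.* By (1), two copies of a chain that use the same decision rules can be coupled to meet with probability at least $1-\theta$ at each step. Changing the initial laws therefore changes the expected cost $n$ steps later by at most $(N+1)\Delta\theta^n$. Summing gives the first bound.

A deviation over $T+T'$ stages is an arbitrary pair of deviations over the two parts. So each minimum in the definition of $R$ also splits with error at most $\kappa$. This gives the second bound. ∎

**Theorem 1.** *Assume (1) and $0\le W^0\le1$. Then $E(x)\neq\emptyset$ for every $x$, and the following hold.*

*(a) The limits $\ell^\pm(\lambda)=\lim_T L^\pm_T(\lambda)/T$ exist, and $|L^\pm_T(\lambda)-T\ell^\pm(\lambda)|\le K(\lambda)$.*

*(b) As $\lambda\to\infty$, $\ell^-(\lambda)$ increases to $V^-$ and $\ell^+(\lambda)$ decreases to $V^+$.*

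*(c) There are $x^*$ and $w^*\in E(x^*)$ with $J(x^*,w^*)=V^-$.*

*(d) For rational games, one algorithm outputs such a pair stage by stage. Moreover, $V^-$ is left-c.e. and $V^+$ is right-c.e.*

*Proof.* Strategies over $T+T'$ stages are pairs of strategies over the two parts. Thus Lemma 1 gives $|L^\pm_{T+T'}-L^\pm_T-L^\pm_{T'}|\le K(\lambda)$. Applying Fekete's lemma to $L^\pm_T+K$ and $L^\pm_T-K$ proves (a). Since $R_T\ge0$, the functions $\ell^\pm$ are monotone as stated. Call their limits $\ell^\pm(\infty)$.

We will twice divide time into blocks of lengths $m^2$, $m=1,2,\dots$. Suppose that the profile in block $m$, played from the initial laws, has regret $O(m)$. If $T$ lies in block $M+1$, then $T\ge M^3/3$, and Lemma 1 gives

$$R_T=O(M^2),\qquad J^0_T=\sum_{m\le M}J^0_{m^2}(\text{block }m)+O(M^2). \tag{3}$$

In particular, $R_T=o(T)$.

*Optimistic value.* If $w\in E(x)$, the inequality $J^0_T\ge L^-_T(\lambda)-\lambda R_T$ gives $J(x,w)\ge\ell^-(\lambda)$ for every $\lambda$.

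Conversely, in block $m$ use a rational profile that attains $L^-_{m^2}(m)$ to within 1. It satisfies

$$J^0_{m^2}+mR_{m^2}\le m^2\ell^-(\infty)+K(m)+1 .$$

Its regret is $O(m)$, and its leader cost is at most $m^2\ell^-(\infty)+O(m)$. By (3), the concatenation $(x^*,w^*)$ has $w^*\in E(x^*)$ and $J(x^*,w^*)\le\ell^-(\infty)$. This proves (c) and the first half of (b).

*Pessimistic value.* Given $x$, choose $w$ in block $m$ to maximize $J^0_{m^2}-mR_{m^2}$ against the corresponding piece of $x$. The maximum is nonnegative, because a response with zero regret exists. Hence $R_{m^2}\le m$. Also

$$J^0_{m^2}\ge L^+_{m^2}(m)\ge m^2\ell^+(\infty)-K(m).$$

By (3), $w\in E(x)$ and $J(x,w)\ge\ell^+(\infty)$.

Conversely, let $x$ repeat a minimizer of $L^+_T(\lambda)$ periodically. By Lemma 1, every $w$ satisfies $J^0_{nT}-\lambda R_{nT}\le n(L^+_T(\lambda)+K(\lambda))$. So every $w\in E(x)$ has

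$$J(x,w)\le (L^+_T(\lambda)+K(\lambda))/T.$$

Letting $T\to\infty$ and then $\lambda\to\infty$ completes (b).

For rational games the blocks of $(x^*,w^*)$ are found by grid search. Finally, (a) and (b) give

$$V^-=\sup_{\lambda,T}\frac{L^-_T(\lambda)-K(\lambda)}{T},\qquad V^+=\inf_{\lambda,T}\frac{L^+_T(\lambda)+K(\lambda)}{T}, \tag{4}$$

with $\lambda,T$ ranging over positive integers. This proves (d). ∎

**Remark 1.** With one follower, the values are unchanged if the follower instead minimizes $\limsup_T J^1_T/T$. Let $m_T$ be the follower's least $T$-stage cost against $x$. The least upper average cost is $\limsup m_T/T$, and every member of $E(x)$ attains it. Any response attaining it has $R_T/T\to0$ along the horizons realizing this upper limit, which suffices for the lower bound on $V^-$. Against periodic $x$, Lemma 1 shows that $m_T/T$ converges, so the two notions of response agree. This suffices for the upper bound on $V^+$.

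## 4. Markov format for polyhedral tests

### 4.1. Polyhedral expressions

A *polyhedral expression* is built from rational affine functions using addition, subtraction, max, min and multiplication by positive rationals. Its *shape* is the formula with its numerical coefficients erased. All norms below are maximum norms, and so are polyhedral.

Every polyhedral expression can be effectively rewritten as a difference of two minima of rational affine functions, with a number of terms depending only on its shape. This follows by induction. A sum of two such minima is again one, max reduces to min by a change of sign, and

$$\min(P_1-Q_1,P_2-Q_2)=\min(P_1+Q_2,\,P_2+Q_1)-(Q_1+Q_2).$$

Let $Z=[0,1]^r$, and denote the first coordinate of $z\in Z$ by $a$. Fix a rational $\theta\in(0,1/4]$ and polyhedral expressions $\varphi_0$ on $Z$ and $\varphi$ on $Z^2$. For a sequence $(z_n)$ in $Z$, define the *test*

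$$H_n=\varphi_0(z_n)+\sum_{i\ge0}\theta^i\varphi(z_{n+i},z_{n+i+1}). \tag{5}$$

It is a fixed continuous function of $(z_n,z_{n+1},\dots)$ on the compact space $Z^{\mathbb N}$. Using the labels acc (accept) and rej (reject), write

$$\varphi_0(z)=\min_j f^{\rm acc}_j(z)-\min_j f^{\rm rej}_j(z),$$

$$\varphi(z,z')=\min_k\big[p^{\rm acc}_k(z)+q^{\rm acc}_k(z')\big]-\min_k\big[p^{\rm rej}_k(z)+q^{\rm rej}_k(z')\big],$$

with rational affine $f,p,q$. By repeating terms, we let $j$ and $k$ range over one finite set that depends only on the shapes.

### 4.2. Cost functions and transitions

The leader has one state and actions $\xi\in\{0,1\}^r$. A strategy of the leader determines the means $z_n=\mathbb E\,\xi_n$, and every sequence in $Z$ arises in this way.

There is one follower. Its states are a root $o$ and the pairs $(e,k)$ with $e\in\{{\rm acc},{\rm rej}\}$. Its actions are the triples $(e,j,k)$. The action $(e,j,k)$ has the following successor and cost.

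| State | Successor | Follower's cost |
|---|---|---|
| $o$ | $(e,k)$ | $f^e_j(\xi)+p^e_k(\xi)$ |
| $(e',k')$ | $(e',k)$ | $\theta^{-1}q^{e'}_{k'}(\xi)+p^{e'}_k(\xi)$ |

The chain moves to the successor with probability $\theta$. Otherwise it is redrawn from the law $\nu$ that gives the root mass $2/3$ and is uniform elsewhere. All transition probabilities are positive.

The root is never a successor. Under every strategy it therefore has probability $\eta=2(1-\theta)/3\ge1/2$ at each time $n\ge1$. We give it initial probability $\eta$ as well.

At the root, the leader pays $\eta^{-1}$ times the first coordinate of $\xi$ if the follower accepts, and $\eta^{-1}$ if the follower rejects. Elsewhere the leader pays nothing. These costs lie in $[0,2]$. If $\gamma_n$ is the probability of accepting at time $n$ given the root, the leader's expected stage cost is

$$\gamma_na_n+(1-\gamma_n). \tag{6}$$

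### 4.3. The follower's response

**Lemma 2.** *Fix a strategy $x$ of the leader.*

*(a) Every $w\in E(x)$ satisfies*

$$\sum_{n<T}\big[\gamma_n\max(H_n,0)+(1-\gamma_n)\max(-H_n,0)\big]=o(T).$$

*(b) Every sequence $\gamma_n\in\{0,1\}$ that equals 1 when $H_n<0$ and 0 when $H_n>0$ comes from some $w\in E(x)$.*

*Proof.* The expected cost $r_n(i,b)$ of action $b$ in state $i$ is the table entry with $z_n$ in place of $\xi$. Let $h_n(i)$ be the least $\theta$-discounted sum of these costs along a path of successors starting at $i$ at time $n$. The functions $h_n$ are uniformly bounded. The quantities

$$g_n(i,b)=r_n(i,b)+\theta h_{n+1}({\rm succ}(i,b))-h_n(i)$$

are nonnegative, and vanish for some $b$ at each $n$ and $i$.

For the follower's actual states $s_n$ and actions $b_n$,

$$\mathbb E h_{n+1}(s_{n+1})=\theta\,\mathbb E h_{n+1}({\rm succ}(s_n,b_n))+(1-\theta)\,\nu\cdot h_{n+1}.$$

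Summing over time gives

$$J^1_T=\sum_{n<T}\mathbb E g_n(s_n,b_n)+(1-\theta)\sum_{n<T}\nu\cdot h_{n+1}+\mathbb E h_0(s_0)-\mathbb E h_T(s_T).$$

The second sum does not depend on the follower's strategy, and the first can be made zero. Hence

$$R_T=\sum_{n<T}\mathbb E g_n(s_n,b_n)+O(1). \tag{7}$$

A path that leaves the root at time $n$ with label $e$ has discounted cost

$$f^e_j(z_n)+\sum_{i\ge0}\theta^i\big[p^e_{k_i}(z_{n+i})+q^e_{k_i}(z_{n+i+1})\big],$$

where $j,k_0,k_1,\dots$ can be chosen independently. So the best accepting path costs exactly $H_n$ more than the best rejecting path. At the root, the least $g_n$ is therefore $\max(H_n,0)$ among accepting actions and $\max(-H_n,0)$ among rejecting actions.

The root has probability $\eta$, so (7) gives (a). For (b), always play an action with $g_n=0$, using the prescribed label at the root. ∎

## 5. Computability analysis

### 5.1. Auxiliary results

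Fix $0\le\alpha\le\beta\le1$, with $\alpha$ left-c.e. and $\beta$ right-c.e. We construct a test that the leader can make zero when $a\ge\alpha$, and negative when $a>\beta$, but not at smaller values of $a$.

**Programs on a cube.** A *program* is a finite set of rules acting on registers with values in $[0,1]$. A rule $\rho$ consists of a rational affine map $F_\rho$ and a *guard*, which is a finite system of non-strict rational affine inequalities. A step between two points of the cube is *legal* if it applies a rule whose guard holds. A *run* is a sequence of legal steps. It is *blocked* if it cannot be continued.

A register can hold a stack over $s$ symbols. Put $D=2s+1$. Pushing the symbol numbered $\sigma$ is the map $\zeta\mapsto(2\sigma-1+\zeta)/D$. The images of $[0,1]$ under these maps are closed intervals at mutual distance at least $1/D$. The guard "the top is $\sigma$" says that the register lies in the corresponding interval, and popping is the inverse map under that guard. Pushing and then popping restores any content exactly. A program counter is a register with finitely many legal values.

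**The machine $\mathcal M$.** For a binary word $\omega$, put $I(\omega)=[0.\omega,\ 0.\omega+2^{-|\omega|}]$. Since two stacks simulate a Turing tape, there is a fixed deterministic program $\mathcal M$ with the following properties.

- It uses finitely many stacks and an output register $y$. Its control state is the top symbol of one stack. Its guards test only top symbols, and its affine maps are invertible.
- It is started by an invertible affine map, *load*. This pushes a marker on every stack, and then pushes an input word and the initial control state. The machine never pops these markers and never stops.
- Its input describes a computably enumerable set $Q$ of binary words. For each $\omega\in Q$ in turn, it writes the bits of $\omega$, last bit first, by $y\mapsto(y+\text{bit})/2$. It then passes through a *signal* state, which it visits at no other time.

At the signal for $\omega$ we have $y\in I(\omega)$. Neither this fact nor the sequence of rules applied depends on the contents of the registers before loading. We use the inputs

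$$Q^-=\{\omega:\max I(\omega)<\alpha\},\qquad Q^+=\{\omega:\min I(\omega)>\beta\}.$$

Programs enumerating these sets are computable from indices of $\alpha$ and $\beta$.

**The recursive program $\mathcal P$.** Its registers are a parameter $a$ that no rule changes, the registers of $\mathcal M$, two stacks $B$ and $C$, a log stack and a program counter. It loads the input $Q^-$ and uses four further operations.

- *Advance*: apply a rule of $\mathcal M$ and push its name on the log. If $\mathcal M$ is in the signal state, the rule has the additional guard $y\le a$.
- *Retreat*: pop a rule name from the log and apply the inverse of that rule's map.
- *Call*: exchange $B$ and $C$, push the current line number on the log, and go to line 1.
- *Return*: exchange $B$ and $C$, pop a line number (2 or 3) from the log, and resume just after the call in that line.

The program is:

1. Push # on $C$; load.
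2. While the top of $B$ is 1: call; pop 1 from $B$; push 1 on $C$; advance.
3. While the top of $C$ is 1: pop 1 from $C$; call; push 1 on $B$; retreat.
4. Pop # from $C$; apply the inverse of load; return.

A loop is left only when the top of the tested stack is #. Write $|B|\in\mathbb N\cup\{\infty\}$ for the number of consecutive 1s at the top of $B$, and likewise $|C|$. The *budget* of a call is $|B|$ on arrival at line 1, which is the caller's $|C|$.

**Lemma 3.** *For $a\in[0,1]$, the program $\mathcal P$ has an infinite run with parameter $a$, from some point of its cube, if and only if $a\ge\alpha$. No infinite run is periodic.*

*Proof.* We establish two claims.

*Claim A.* Consider a call of budget $j\le\infty$. Unless blocked, its passes through line 2 make calls of budgets $i=0,1,\dots$, for all $i<j$, and perform the first $j$ steps of a freshly loaded copy of $\mathcal M$. If $j$ is finite, the call then returns, with every register except the program counter restored. Blocking can occur only at a guard $y\le a$ with $y\in I(\omega)$ for some $\omega\in Q^-$, or because the $j$ ones of $B$ are not followed by #.

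For finite $j$ we use induction. Every inner call has a budget less than $j$, followed by the # pushed in line 1. So it restores the registers, unless it blocks at a guard of the stated kind. Line 2 thus moves $j$ ones from $B$ to $C$, while performing and logging $j$ steps of $\mathcal M$. Line 3 moves the ones back and undoes those steps in reverse order. Line 4 undoes line 1 and the call. For $j=\infty$, the same description of line 2 follows from the finite case.

*Claim B.* For every $\tau\in\mathbb N$, every infinite run contains a call of budget at least $\tau$.

Suppose that all calls made during an infinite run have budget less than $\tau$. By Claim A, each returns and changes nothing. Delete these calls and everything inside them. Infinitely many steps remain.

In the remaining execution, line 2 cannot loop forever, because each pass makes a call of budget $|C|$ and then increases $|C|$. Line 3 cannot loop forever either. Each pass makes a call of budget $|C|-1$, so $|C|$ is finite, and each pass decreases it. Hence infinitely many returns remain.

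Let $j_i$ be the value of $|B|$ just before the $i$-th remaining return. Just after it, $|C|=j_i$, and execution resumes inside line 2 or line 3. In the first case, another 1 is pushed on $C$ before line 2 can end. In the second case, a 1 is pushed on $B$. In both cases the test of line 3 is then reached with $|C|\ge j_i$, and that loop transfers all leading ones of $C$ to $B$.

Consequently $j_{i+1}\ge j_i+1$. Moreover, if $j_i\ge1$, that loop makes a call of budget at least $j_i-1$. Taking $i=\tau+2$ gives a contradiction and proves Claim B.

Now let $a\ge\alpha$. Start with a call whose budget is the fixed point of "push 1", and hence infinite. By Claim A it is never blocked, so the run is infinite.

If $a<\alpha$, choose $\omega$ with $I(\omega)\subset(a,\alpha)$. Then $\omega\in Q^-$, and the guard at its signal fails. By Claim A, every call of sufficiently large budget is blocked. By Claim B, there is no infinite run.

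Finally, the two claims show that an infinite run contains calls of every finite budget. It therefore visits infinitely many points and is not periodic. ∎

**The test.** Put $z=(a,u,v)$, where $(a,u)$ are the registers of $\mathcal P$ and $v$ holds a separate copy of $\mathcal M$. Write the guard of a rule $\rho$ of $\mathcal P$ as $G_\rho\le0$, with $G_\rho$ a maximum of affine functions. Define

$$\chi(z,z')=\min_\rho\max\big\{G_\rho(a,u),\ \|(a',u')-F_\rho(a,u)\|\big\}.$$

Then $\chi\ge0$, with equality exactly on legal steps of $\mathcal P$.

Let $v^*$ be obtained by loading $Q^+$ onto zero registers. Call $v$ *reachable* if it occurs in the run of $\mathcal M$ from $v^*$. For a rule $\rho$ of $\mathcal M$, let $e_\rho(v)$ be the largest distance from a tested register to the interval required by the guard. Define, coordinate by coordinate,

$$F(v)=\max_\rho\max\big\{0,\ \min(1,F_\rho(v))-De_\rho(v)\big\}.$$

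This polyhedral map sends the cube into itself. At a reachable point, one rule has $e_\rho=0$ and all others have $e_\rho\ge1/D$, so $F$ performs one step of $\mathcal M$. Let $L\ge2$ be an integer Lipschitz constant of $F$, and put $\theta=1/(2L)$. Neither number depends on $\alpha$ or $\beta$.

Let $y(v)$ be the output register of this copy. Let $e(v)$ be the distance from its control register to the interval of the signal symbol. Put

$$\psi(a,v)=\max\{0,\ a-y(v)-De(v)\},$$

$${\rm err}(z,z')=\min\big\{\|(a',v')-(a,v^*)\|,\ \|(a',v')-(a,F(v))\|\big\}.$$

Thus err vanishes when $a$ is kept and the copy either restarts or takes a step. The function $\psi$ is $(D+2)$-Lipschitz. It vanishes when $v$ is reachable and $a\le\beta$: at a signal $y(v)>\beta$, and otherwise $De(v)\ge1$.

With $\Lambda=2(D+2)$, define the test (5) by

$$\varphi_0(z)=\Lambda\|v-v^*\|,\qquad \varphi(z,z')=\chi(z,z')+\Lambda\,{\rm err}(z,z')-\psi(a,v). \tag{8}$$

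The indices of $\alpha$ and $\beta$ enter only through the coefficients of load, of its inverse, and of $v^*$. So the shapes in (8) are fixed.

**Lemma 4.** *This test has the following properties.*

*(i) If $a_n\le\beta$, then $H_n\ge\sum_{i\ge0}\theta^i\chi(z_{n+i},z_{n+i+1})\ge0$.*

*(ii) For every $\varepsilon>0$ there is $\delta>0$ such that, in every sequence, $a_n\le\alpha-\varepsilon$ implies $H_n\ge\delta$.*

*(iii) Some sequence has $a_n=\alpha$ and $H_n=0$ for all $n$.*

*(iv) For $a\in(\beta,1]$ and $\varepsilon>0$, there are $\delta>0$ and a sequence with $a_n\equiv a$ such that $H_n\le-\delta$ on a set of times of density at least $1-\varepsilon$.*

*Proof.* (i) Take $n=0$ and write ${\rm err}_i={\rm err}(z_i,z_{i+1})$. Put $\hat v_0=v^*$. Let $\hat v_{i+1}$ be $v^*$ or $F(\hat v_i)$, according to which term attains the minimum in ${\rm err}_i$. Every $\hat v_i$ is reachable, so $\psi(a_0,\hat v_i)=0$.

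The distances $\delta_i=\|(a_i,v_i)-(a_0,\hat v_i)\|$ are at most 1 and satisfy $\delta_{i+1}\le L\delta_i+{\rm err}_i$. Since $\theta L=1/2$, the finite sum $S=\sum_i\theta^i\delta_i$ obeys

$$S\le\delta_0+\tfrac12S+\sum_i\theta^i{\rm err}_i.$$

Therefore

$$\sum_i\theta^i\psi(a_i,v_i)\le(D+2)S\le\Lambda\|v_0-v^*\|+\Lambda\sum_i\theta^i{\rm err}_i .$$

Substituting this in (5) and (8) proves (i).

(ii) If $a_0<\alpha$, Lemma 3 shows that some step of the sequence is illegal for $\mathcal P$. Then $H_0>0$ by (i). The sequences with $a_0\le\alpha-\varepsilon$ form a compact set, on which the continuous function $H_0$ is therefore bounded away from zero.

(iii) Take an infinite run of $\mathcal P$ with parameter $\alpha$, and keep $v_n=v^*$. Every term in (8) vanishes.

(iv) Choose $\omega$ with $I(\omega)\subset(\beta,a)$. Let $v^*,v^1,\dots,v^\tau$ be the run of $\mathcal M$ up to the signal for $\omega$. Then $\psi(a,v^\tau)>0$.

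Let $(v_n)$ periodically repeat $m$ copies of $v^*$ followed by $v^1,\dots,v^\tau$. Let $(a,u_n)$ be an infinite run of $\mathcal P$, which exists because $a>\alpha$. Then $\chi$ and err vanish throughout. At each of the $m$ waiting times in a period, $\varphi_0$ also vanishes, so

$$H_n\le-\theta^{m+\tau}\psi(a,v^\tau).$$

These times have density $m/(m+\tau)$. Take $m$ large. ∎

### 5.2. Main theorem

**Theorem 2.** *(a) Fix $N\ge1$. A pair of reals $(\alpha,\beta)$ equals $(V^-,V^+)$ for some rational game with $N$ followers satisfying (1) if and only if $\alpha\le\beta$, $\alpha$ is left-c.e. and $\beta$ is right-c.e.*

*(b) All such pairs in $[0,1]^2$ are realized by games with one follower that differ only in the follower's cost table. This table is computable from indices of $\alpha$ and $\beta$. The leader has one state and costs in $[0,2]$, and all transition probabilities are positive.*

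*Proof.* Necessity in (a) follows from Theorem 1. Sufficiency follows from (b), by a rational affine change of the leader's costs and the addition of followers with one state and one action.

For (b), apply Section 4 to the test (8). The shapes and $\theta$ are fixed, so only the follower's costs vary. We compute both values from (6).

*$V^-\le\alpha$.* The leader plays the sequence of Lemma 4(iii). By Lemma 2(b), some equilibrium response always accepts. Each stage then costs $\alpha$.

*$V^-\ge\alpha$.* Take any $x$, any $w\in E(x)$ and $\varepsilon>0$. By Lemmas 4(ii) and 2(a),

$$\sum_{n<T,\ a_n\le\alpha-\varepsilon}\gamma_n=o(T).$$

At these times the stage cost is at least $1-\gamma_n$. At all other times it is at least $a_n>\alpha-\varepsilon$. Hence $J(x,w)\ge\alpha-\varepsilon$.

*$V^+\ge\beta$.* Against any $x$, Lemma 2(b) gives an equilibrium response that accepts exactly when $H_n<0$. By Lemma 4(i), acceptance then implies $a_n>\beta$. Every stage costs at least $\beta$.

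*$V^+\le\beta$.* If $\beta=1$, this follows from (6). Otherwise take $a\in(\beta,1]$, $\varepsilon>0$ and the sequence of Lemma 4(iv). By Lemma 2(a), every equilibrium response satisfies

$$\sum_{n<T,\ H_n\le-\delta}(1-\gamma_n)=o(T).$$

Its average cost to the leader is thus at most $a+\varepsilon$. Let $a\downarrow\beta$ and $\varepsilon\downarrow0$. ∎

**Corollary 1.** *Fix the chains and the leader's costs as in Theorem 2(b), and take the follower's rational cost table as input. It is undecidable whether $V^-=0$ or $V^-=1$, even when one of these is promised. The same holds for $V^+$. In particular, no algorithm approximates either value with error less than $1/2$.*

*Proof.* Given a Turing machine, let $h=1$ if it halts and $h=0$ otherwise. From the machine we can compute a left-c.e. index of $h$ and a right-c.e. index of $1-h$. Apply Theorem 2(b) to the pairs $(h,1)$ and $(0,1-h)$. ∎

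Since $\ell^\pm(\lambda)$ are computable, no computable function of the game supplies a multiplier $\lambda$ for which $\ell^-(\lambda)$ is within $1/3$ of $V^-$. The same is true of $\ell^+$ and $V^+$.

### 5.3. Regularization for one follower

If $V^-=V^+$, the bounds in (4) approximate the common value to any prescribed accuracy. With one follower, this is the typical case. Let $G_t$ be the game in which the follower's cost is $W^1+tW^0$, and mark its quantities by $t$.

**Theorem 3.** *Let $N=1$, assume (1), and let $0\le W^0\le1$.*

*(a) The two values of $G_t$ coincide for all but countably many $t$. The real tables $W^1$ with $V^-<V^+$ form a meager set of Lebesgue measure zero.*

*(b) Let $0\le W^1\le1$, $\lambda>0$ and $0<\sigma\le1$, and compute $K$ with $\Delta=2$. For $t\in[0,\sigma]$, the interval*

$$\Big[\frac{L^-_{T,t}(\lambda)-K(\lambda)}{T},\ \frac{L^+_{T,t}(\lambda)+K(\lambda)}{T}\Big]$$

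*contains both values of $G_t$. For $t$ uniform on $[0,\sigma]$, its expected length is at most $1/(\lambda\sigma)+4K(\lambda)/T$.*

*Proof.* Let $t'=t+1/\lambda$, and fix $x,w,w'$. Use $w'$ as a deviation from $w$ in $G_t$, and $w$ as a deviation from $w'$ in $G_{t'}$. Adding the two inequalities gives

$$R_{T,t}(x,w)+R_{T,t'}(x,w')\ge\lambda^{-1}\big[J^0_T(x,w')-J^0_T(x,w)\big].$$

Rearrange, maximize over $w'$, and minimize over $w$ and then $x$. This yields $L^+_{T,t'}(\lambda)\le L^-_{T,t}(\lambda)$, and so

$$V^+_{t'}\le\ell^+_{t'}(\lambda)\le\ell^-_t(\lambda)\le V^-_t. \tag{9}$$

As $\lambda>0$ is arbitrary, the intervals $(V^-_t,V^+_t)\subset[0,1]$ are pairwise disjoint. At most $1/\varepsilon$ of them have length at least $\varepsilon$.

The functions $\ell^\pm(\lambda)$ are Lipschitz in $W^1$. By Theorem 1(b), the set $\{W^1:V^+-V^-\ge\varepsilon\}$ is therefore closed. It is empty if $W^0=0$. Otherwise it meets every line parallel to $W^0$ in a finite set, so it is null and nowhere dense. This proves (a).

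The containment in (b) follows from Theorem 1. By (9) and (2),

$$\int_0^\sigma\big(\ell^+_t(\lambda)-\ell^-_t(\lambda)\big)\,dt\le\int_0^\sigma\big(\ell^-_{t-1/\lambda}(\lambda)-\ell^-_t(\lambda)\big)\,dt\le\frac1\lambda .$$

Theorem 1(a) bounds the remaining length by $4K(\lambda)/T$. ∎

Thus $\lambda=2/(\sigma\varepsilon)$ and $T=O\big(1/((1-\theta)\sigma\varepsilon^2)\big)$ give expected accuracy $\varepsilon\in(0,1)$. This accuracy refers to the perturbed game. Corollary 1 rules out a general guarantee for the original one.

## 6. Examples

**Example 1 (an uncomputable optimal cost).** The halting probability $\Omega$ of Chaitin (1975) is left-c.e. By Theorem 2, it is the optimistic value of a rational game with positive transitions. By Theorem 1, an algorithm outputs strategies that attain it exactly. The stationary value of the same game is algebraic.

**Example 2 (finite memory achieves nothing).** Take the game of Theorem 2(b) with $(\alpha,\beta)=(0,1)$, so that $V^-=0$. Let the leader use a stationary strategy, a periodic strategy, or any randomized finite automaton without a clock. The laws of a finite homogeneous Markov chain are asymptotically periodic, so $z_n-\bar z_n\to0$ for some periodic sequence $(\bar z_n)$.

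By Lemma 3, every shift of $(\bar z_n)$ contains an illegal step of $\mathcal P$. By Lemma 4(i), the test is positive on each of these finitely many shifts. Continuity gives $H_n\ge\delta>0$ for all large $n$. By Lemma 2(a) and (6), every equilibrium response then costs the leader exactly 1, the largest possible average cost.

**Example 3 (a leader and two followers).** Add to the game of Theorem 2(b) a second follower with one state and the actions acc and rej. It pays $\eta^{-1}$ when the first follower is at the root and chooses the opposite label, and zero otherwise. The leader now pays the first coordinate of $\xi$ if the second follower accepts, and 1 otherwise. Add $tW^0$ to both followers' costs, with $|t|\le1/2$.

The first follower's regret is unchanged, because $W^0$ no longer depends on that player. For the second follower, accepting costs $1-2\gamma_n-t(1-a_n)$ more than rejecting. This difference is at least $1/4$ when $\gamma_n\le1/8$, and at most $-1/4$ when $\gamma_n\ge7/8$.

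Let $\gamma'_n$ be the second follower's acceptance probability. In equilibrium, if $\gamma_n$ sums to $o(T)$ over a set of times, then so does $\gamma'_n$. The same holds for $1-\gamma_n$ and $1-\gamma'_n$. Conversely, when $\gamma_n\in\{0,1\}$, the choice $\gamma'_n=\gamma_n$ is a best response.

The four bounds in the proof of Theorem 2 therefore hold with $\gamma'$ in place of $\gamma$. The values are $(\alpha,\beta)$ for every $|t|\le1/2$, so the regularization of Theorem 3 fails for two followers. Here the leader's costs lie in $[0,1]$, and no algorithm can guarantee a smaller error than the constant estimate $1/2$.

## 7. Conclusion

For rational games with private independent chains, time-dependent strategies and a Doeblin condition, we have identified all possible pairs of Stackelberg–Nash values. The Lagrange principle gives computable bounds converging to the optimistic value from below and to the pessimistic value from above. In general, no algorithm supplies converging bounds from the other side, even with one follower and a fixed positive transition law. Restricting the leader to stationary strategies makes the problem decidable, but can raise the optimistic cost from the smallest possible value to the largest.

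With one follower, the obstruction is confined to a null set of cost tables. We do not know whether this remains true with two followers, and we have not tried to minimize the size of the fixed chain.
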